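\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{thmA}{Theorem}
\renewcommand{\thethmA}{\Alph{thmA}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\R{\mathbb R}
\def\C{\mathbb C}
\def\Z{\mathbb Z}
\def\F{\mathbb F}
\def\Hb{\mathbb H}
\def\Eb{\mathbb E}
\def\cA{\mathcal A}
\def\cL{\mathcal L}
\def\dd{\mathbf d}
\def\mm{\mathbf m}
\def\II{\mathrm{II}}
\def\hd{h_{\mathrm d}}
\def\ve{\varepsilon}

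\begin{document}

\title{Trace polynomials have strongly 1-bounded minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Minimizers of a trace polynomial under trace polynomial constraints generally live in infinite-dimensional von Neumann algebras. This article proves a structure theorem for them that requires no flatness assumption. Every feasible bounded problem with finitely many constraints has a minimizer generating a strongly $1$-bounded von Neumann algebra, with an entropy bound that depends only on the size and degree of the problem. If the laws of the minimizers span a finite-dimensional space, then every minimizer has this property. Consequently, no generating tuple of a free group factor is determined by finitely many moments and polynomial inequalities, reduced free group $C^*$-algebras are not finitely presented, and finitely presented groups with countably many characters have strongly $1$-bounded von Neumann algebras. The main tool is a dimension-free result in real algebraic geometry: a projection of a polynomial sublevel set with large metric entropy contains a large disc. It is combined with free probability and with the recent solution of the generator problem.
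\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This article asks which operators are needed to solve an optimization problem whose objective and constraints are trace polynomials. Such problems arise from Bell inequalities and quantum networks in quantum information theory, and from dimension-free matrix inequalities \cite{BKP16,KMV22,KMVW24}. Klep, Magron and Vol\v{c}i\v{c} \cite{KMV22} showed that their optimal \emph{values} over tracial von Neumann algebras are limits of a semidefinite hierarchy in the style of \cite{NPA08}. They also extracted a finite-dimensional \emph{minimizer} whenever a relaxation has a flat extreme solution. Here we study minimizers without any such hypothesis.

In the commutative case the question is settled by Tchakaloff's theorem: finitely many moments of a measure are always matched by a finitely atomic measure \cite{BT06}. Hence a measure determined by finitely many moments is finitely atomic. There is a tracial analog for measures on matrices of a fixed size \cite{BK12}. In the dimension-free setting, however, finitely many moments can force infinite dimension \cite{Slo19}, type $\II_1$ \cite{MR20}, and even the absence of matrix approximations \cite{JNVWY20}. For dense graph limits, the corresponding finitely forcible objects are universal \cite{CKM18}. One may therefore suspect that every finitely generated $\II_1$-factor is generated by the unique minimizer of some trace polynomial. We show that this is false, and that free entropy is an obstruction.

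Voiculescu's free entropy dimension \cite{Voi96} measures how many matrix approximations a tuple has. Jung \cite{Jun07} derived from it a property of the generated von Neumann algebra $M$, called \emph{strong $1$-boundedness}. Hayes \cite{Hay18} showed that it is equivalent to finiteness of an invariant $h(M)$, the \emph{$1$-bounded entropy}. Informally, $h(M)\le H$ says that at any fixed resolution, there are at most about $e^{HN^2}$ good $N\times N$ matrix models of $M$ up to unitary conjugation. The free group factors $L(\F_k)$, $k\ge2$, have $h=\infty$.

The closest earlier results deduce strong $1$-boundedness from polynomial relations when their Jacobian has the smallest possible kernel and positive Fuglede--Kadison determinant. This covers finitely presented sofic groups with vanishing first $\ell^2$-Betti number; see \cite{Shl21,HJK21b}, the work of Jung discussed there, and the recent preprint \cite{Van26}. Strong $1$-boundedness is also known for property (T) factors \cite{HJK21a} and for finitely presented icc inner amenable groups \cite{HK26}. The criterion proved here involves no cohomology, determinant or spectral gap. Its only hypothesis is that a finite system of inequalities has few solutions in law.

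\subsection*{Contributions}

Let $S$ be a finite set of self-adjoint trace polynomials in $n$ variables, and let $f$ be a self-adjoint pure trace polynomial. After rescaling, a problem with bounded variables takes the form
\begin{equation}\label{eq:P}
\min\ f(X)\quad\text{s.t.}\quad s(X)\succeq0\ \ (s\in S),\qquad X_j=X_j^*,\ \ \|X_j\|\le1,
\end{equation}
where $X$ ranges over $n$-tuples in tracial von Neumann algebras. The \emph{law} of $X$ is the collection of its tracial moments. Our main result is a tracial substitute for Tchakaloff's theorem.

\begin{thmA}[Corollary \ref{cor:opt}]\label{thm:A}
Suppose that \eqref{eq:P} is feasible.
\begin{enumerate}[\rm (i)]
\item Some minimizer generates a strongly $1$-bounded von Neumann algebra.
\item If the laws of the minimizers span a finite-dimensional space, for instance if the minimizer is unique in law, then every minimizer generates a strongly $1$-bounded von Neumann algebra.
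\end{enumerate}
In both cases the entropy is bounded in terms of $n$, $|S|$ and the degrees only.
\end{thmA}

The constraints in \eqref{eq:P} may be arbitrarily singular, so one cannot produce new solutions by integrating infinitesimal deformations. In Section \ref{sec:disc} we produce them from metric entropy. Theorem \ref{thm:disc} states that a projection of a polynomial sublevel set with sufficiently many separated points contains the graph of a continuous map over a ball of large dimension. The radius of this ball does not depend on the dimension of the ambient space.

In Section \ref{sec:dim} this is applied to matrix approximations. We obtain that finitely presented generators minimize the free entropy dimension $\delta$.

\begin{thmA}[Corollary \ref{cor:dim}]\label{thm:B}
Let $K$ be the set of laws of the feasible tuples of \eqref{eq:P}, and suppose that one of them has matrix approximations. Then the limit defining $\delta(K)$ exists, and no change of generators can decrease it. In particular, $\delta$ takes the same value on all finite presentations of a $C^*$-algebra.
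\end{thmA}

On the other hand, the recent solution of the generator problem \cite{OAI26} yields generators of dimension arbitrarily close to $1$ for any separable $\II_1$-factor. In Section \ref{sec:bound} we choose such generators for countably many factors at once, pass from dimension $1$ to bounded entropy by a random slicing argument, and deduce Theorem \ref{thm:A}. Only an approximate form of the generator theorem is needed, and Appendix \ref{app} contains a proof of it. Finally, Section \ref{sec:appl} gives applications to free group factors, $C^*$-algebras, groups, quantum correlations and random matrices.

\section{Notation and basic definitions}\label{sec:prelim}

This section fixes the terminology on laws and their entropy, and states the results that are used without proof.

\subsection{Trace polynomials and laws}

A \emph{trace polynomial} is a complex polynomial in self-adjoint noncommuting variables $x_1,\dots,x_n$ and in central symbols $\tr(w)$, where $w$ is a word in the $x_j$ and $\tr(w)^*=\tr(w^*)$. It is \emph{pure} if all variables occur inside traces. Its \emph{degree} is the largest total number of letters in one of its monomials.

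All von Neumann algebras are complex and come with a faithful normal tracial state $\tau$, which is used to evaluate $\tr$. On matrices, $\tr$ is the normalized trace. We write $\|X\|_2^2=\sum_j\tau(X_j^*X_j)$. Let $\Hb_N$ be the space of hermitian $N\times N$ matrices, so that $(\Hb_N^n,\|\cdot\|_2)$ is a Euclidean space of dimension $nN^2$.

Let $\cA_n$ be the universal unital $C^*$-algebra generated by $n$ self-adjoint contractions, and let $\Sigma_n$ be its space of tracial states with the weak* topology. A tuple $X$ of self-adjoint contractions has the \emph{law} $\law(X)\in\Sigma_n$ given by $p\mapsto\tau(p(X))$. Conversely, the GNS construction realizes each $\mu\in\Sigma_n$ by a tuple generating a von Neumann algebra $W^*(\mu)$. We call $\mu$ \emph{diffuse} if $W^*(\mu)$ has no minimal projections.

We use the following standard facts \cite[Section 3.1]{Sak71}. The set $\Sigma_n$ is a metrizable Choquet simplex, and $\mu$ is an extreme point if and only if $W^*(\mu)$ is a factor. Each $\mu$ is the barycenter of a unique probability measure $\hat\mu$ on the extreme points, and the center of $W^*(\mu)$ is $L^\infty(\hat\mu)$. If $\mu$ lies in a closed face $F$, then $\hat\mu$ is carried by the set $\partial F$ of extreme points of $F$. The space $\partial F$ is Polish. Hence it is either countable, or it has the cardinality of the continuum and carries an atomless probability measure.

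Fix weights $c_w>0$ on nonempty words with $\sum_wc_w|w|\le1$, and metrize $\Sigma_n$ by $\dd(\mu,\nu)=\sum_wc_w|\mu(w)-\nu(w)|$. Then $\dd\le2$, and
\begin{equation}\label{eq:lip}
\dd(\law(X),\law(X'))\le\|X-X'\|_2
\end{equation}
for tuples of self-adjoint contractions in a common algebra.

\begin{definition}\label{def:semialg}
A set $K\subseteq\Sigma_n$ is \emph{semialgebraic} if it consists of the laws of all $X$ such that
\begin{enumerate}[\rm (a)]
\item $s(X)\succeq0$ for every $s$ in a given finite set $S$ of self-adjoint trace polynomials;
\item $X_j$ has a prescribed spectral distribution for every $j$ in a given set $J\subseteq\{1,\dots,n\}$.
\end{enumerate}
The \emph{format} of $K$ is $(n,|S|,d)$, where $d\ge2$ bounds the degrees in $S$. If $J=\emptyset$, we write $K=\cL_S$.
\end{definition}

Equations are included, since $g=0$ is equivalent to $-g^*g\succeq0$. Condition (b) is needed only for Corollary \ref{cor:spectra}. If $s(X)_-$ denotes the negative part of $s(X)$, then $\|s(X)_-\|_2$ is a continuous function of $\law(X)$ by polynomial approximation. Thus semialgebraic sets are compact.

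\subsection{Microstates and entropy}

We allow $m\ge0$ auxiliary variables. The restriction of $\lambda\in\Sigma_{n+m}$ to $\cA_n$ is its \emph{marginal} $\lambda|_x$. For an open set $O\subseteq\Sigma_{n+m}$, let $\Gamma_N(O)$ be the set of tuples of contractions $A\in\Hb_N^n$ for which there is a tuple of contractions $B\in\Hb_N^m$ with $\law(A,B)\in O$. Its elements are called \emph{microstates}.

A set is \emph{$\rho$-separated} if its distinct points are at distance at least $\rho$. Let $\sep_\rho\Omega$ be the largest size of a $\rho$-separated subset of $\Omega$. Note that such a subset of maximal size is a $\rho$-net of $\Omega$. For compact $K\subseteq\Sigma_{n+m}$ put
\[
e_\rho(K)=\inf_{O\supseteq K}\limsup_{N\to\infty}\frac{\log\sep_\rho\Gamma_N(O)}{N^2},
\qquad
\overline\delta(K)=\limsup_{\rho\to0}\frac{e_\rho(K)}{\log(1/\rho)},
\]
and define $\underline\delta(K)$ with $\liminf_{\rho\to0}$ instead. When the two agree we write $\delta(K)$. For a single law, $\overline\delta$ is Voiculescu's free entropy dimension $\delta_0$ in the form given in \cite{Jun03}. For the trace space of a $C^*$-algebra, it is a tracial version of the topological free entropy dimension of \cite{Voi02}.

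Let $\sep^{\rm orb}_\rho$ be defined like $\sep_\rho$, but with the distance between orbits under simultaneous unitary conjugation. For $\lambda\in\Sigma_{n+m}$ put
\[
h_\rho(\lambda)=\inf_{O\ni\lambda}\limsup_{N\to\infty}\frac{\log\sep^{\rm orb}_\rho\Gamma_N(O)}{N^2},
\qquad h(\lambda)=\sup_{\rho>0}h_\rho(\lambda).
\]
If $\lambda=\law(X,Y)$, this is the $1$-bounded entropy of $X$ in the presence of $Y$. The next facts are from \cite{Jun07,Hay18}; see \cite[Sections 1.1, 2.2 and 2.3]{HJK21a} for a summary.

\begin{proposition}\label{prop:h}
Let $m=0$, let $\mu\in\Sigma_n$ be diffuse, and let $M=W^*(\mu)$.
\begin{enumerate}[\rm (1)]
\item The number $h(M):=h(\mu)$ depends only on $(M,\tau)$, and $h(M)<\infty$ if and only if $M$ is strongly $1$-bounded.
\item If $M$ has diffuse center, then $h(M)\le0$.
\item If $M=\bigoplus_iM_i$ and the unit of $M_i$ has trace $t_i$, then $h(M)\le\sum_it_i^2h(M_i)$.
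\item If $M$ is a free product of two diffuse Connes-embeddable algebras, such as $L(\F_k)$ with $k\ge2$, then $h(M)=\infty$.
\end{enumerate}
\end{proposition}

A general $M$ is the direct sum of a diffuse algebra and of matrix algebras. We write $\hd(M)$ for the entropy of the diffuse summand with its normalized trace, and set $\hd(M)=0$ if this summand is absent. We call $M$ \emph{strongly $1$-bounded} if $\hd(M)<\infty$. As usual, this includes algebras without microstates, for which $h=-\infty$.

Lastly, every $\II_1$-factor with separable predual is generated by two self-adjoint operators \cite{OAI26}. We need only the following weaker statement, which is proved in Appendix \ref{app}.

\begin{proposition}\label{prop:gen}
Let $M$ be a $\II_1$-factor with separable predual, let $Z_1,\dots,Z_l\in M$, and let $\ve>0$. There are four self-adjoint elements of $M$ generating a von Neumann algebra at $\|\cdot\|_2$-distance less than $\ve$ from every $Z_i$.
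\end{proposition}

\section{Discs in polynomial sublevel sets}\label{sec:disc}

In this section all variables commute. We write $|\cdot|$ for the Euclidean norm and $P_E$ for the orthogonal projection onto a subspace $E$.

Let $V(x,y)$ be a real polynomial on $\R^D\times\R^{D'}$ of degree at most $d$, where $d\ge2$. Assume that $0$ is a regular value of $V$, that $Z=\{V\le0\}$ is compact, and that $|x|\le R$ on $Z$. Let $Z_x\subseteq\R^D$ be the projection of $Z$.

\begin{theorem}\label{thm:disc}
There is a constant $C_0=C_0(d,R)$ with the following property. Let $0<\rho\le1$, $\kappa=\rho/4$ and $k\ge1$ an integer. Suppose that $T\subseteq Z_x$ is $\rho$-separated and
\[
|T|>C_0^{D+D'}\rho^{-k}.
\]
Then there are $x_0\in T$, a $k$-dimensional subspace $E\subseteq\R^D$, and a continuous map $g:\{v\in E: |v|<\kappa^2\}\to Z_x$ such that
\[
P_E(g(v)-x_0)=v,\qquad |g(v)-x_0|\le|v|/\kappa .
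\]
\end{theorem}

The only obstacles to lifting motion in $E$ to motion in $Z$ are boundary points whose normal lies close to $E\times\{0\}$. We therefore consider
\[
\widetilde\Lambda=\{(x,y,u)\in\R^{2D+D'} : V=0,\ \nabla_yV=0,\ |u|=1,\ u\wedge\nabla_xV=0\},
\]
and its image $\Lambda\subseteq\R^{2D}$ under $(x,y,u)\mapsto(x,u)$. Both sets are compact. On $\widetilde\Lambda$ we have $\nabla_xV\neq0$ and $u=\pm\nabla_xV/|\nabla_xV|$.

The next lemma uses the classical method of Vitushkin and Yomdin \cite{YC04}. We give the details because we need a constant that grows only exponentially with the dimension.

\begin{lemma}\label{l:cover}
There is $C_1=C_1(d,R)$ such that for $0<\kappa\le1$, the set $\Lambda$ is covered by at most $C_1^{D+D'}\kappa^{-D}$ sets of diameter $\kappa$.
\end{lemma}

\begin{proof}
Partition the algebraic set $\widetilde\Lambda$ into finitely many smooth manifolds. On each of them $0=dV=\nabla_xV\cdot dx$, so the form $\sum_iu_i\,dx_i$ vanishes. Its differential $\sum_idu_i\wedge dx_i$ vanishes too. Thus every tangent space is mapped to an isotropic subspace of $\R^{2D}$, which has dimension at most $D$. By Sard's theorem, the projection of $\Lambda$ to any $D+1$ coordinates is a null set.

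Consider a grid of closed cubes in $\R^{2D}$ with side $\kappa/\sqrt{2D}$, and call the affine span of a face a \emph{grid plane}. After a generic translation of the grid, $\Lambda$ meets no grid plane of codimension greater than $D$.

Suppose a cube meets $\Lambda$. Choose a face of minimal dimension that meets $\Lambda$, possibly the cube itself, and let $L$ be its affine span. The set $\Lambda$ misses the relative boundary of this face. Hence the relative interior of the face contains a connected component of $\Lambda\cap L$. If $L$ has codimension $j$, then a given component arises in this way from at most $2^j$ cubes.

By Milnor's bound \cite{Mil64}, the common zero set in $\R^l$ of polynomials of degree at most $d$ has at most $d(2d-1)^{l-1}$ components. As $\Lambda\cap L$ is the projection of such a set with $l=2D+D'$, it has at most $(2d)^{2D+D'}$ components.

It remains to count the grid planes of codimension $j$ that meet the ball of radius $R+1$. Put $\beta=(R+1)/\kappa$. Once we choose which $j$ coordinates are fixed, these planes correspond to points $z$ in a translate of $\Z^j$ with $|z|^2\le2D\beta^2$. The number of such points is at most
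\[
e^{2D}\sum_ze^{-|z|^2/\beta^2}\le e^{2D}(1+\sqrt\pi\beta)^j .
\]
The number of cubes meeting $\Lambda$ is therefore at most
\[
\sum_{j\le D}\binom{2D}{j}2^j\,e^{2D}(1+\sqrt\pi\beta)^j(2d)^{2D+D'}
\le(3e)^{2D}(2d)^{2D+D'}\Big(\frac{2R+3}{\kappa}\Big)^D.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Put $C_0=\max\{6C_1,1+2R\}$. Comparing volumes gives $|T|\le(1+2R)^D\rho^{-D}$, so the hypothesis forces $k<D$.

\emph{Step 1: the center.} Each set in the cover from Lemma \ref{l:cover} meets at most one of the sets
\[
\Lambda(x_0)=\{(x,u)\in\Lambda:|x-x_0|\le\kappa\},\qquad x_0\in T.
\]
Hence for some $x_0\in T$ there is a set $U$ of at most $C_1^{D+D'}\kappa^{-D}/|T|$ unit vectors such that $u$ is within $\kappa$ of $U$ whenever $(x,u)\in\Lambda(x_0)$.

\emph{Step 2: the subspace.} For a fixed unit vector $u$ and a uniformly random $k$-dimensional subspace $E$,
\[
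\mathbb P\big(|P_{E^\perp}u|\le2\kappa\big)\le2^{D/2}(2\kappa)^{D-k}.
\]
To see this, fix $E$ and let $u$ be random instead. The cone from the origin over the event lies in the product of the unit ball of $E$ and the ball of radius $2\kappa$ in $E^\perp$. The product of the two unit balls lies in the ball of radius $\sqrt2$, which gives the estimate.

Since $2^{D/2}(2\kappa)^{D-k}\kappa^{-D}\le6^D\rho^{-k}$, the sum of these probabilities over $u\in U$ is less than $1$. So there is $E$ such that
\begin{equation}\label{eq:transv}
|P_{E^\perp}u|>\kappa\qquad\text{for all }(x,u)\in\Lambda(x_0).
\end{equation}

\emph{Step 3: the lift.} We argue as in Ehresmann's fibration theorem. Let $Z_0=Z\cap\{|x-x_0|\le\kappa\}$. We construct linear maps $\xi(z)=(\xi_x(z),\xi_y(z)):E\to\R^D\times\R^{D'}$, depending smoothly on $z$ in a neighborhood of $Z_0$, such that
\begin{equation}\label{eq:field}
P_E\,\xi_x(z)v=v,\qquad|\xi_x(z)v|\le|v|/\kappa,\qquad dV_z(\xi(z)v)=0\ \text{ if }V(z)=0.
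\end{equation}
On $\{V<0\}$ take $\xi v=(v,0)$. On $\{\nabla_yV\ne0\}$ take
\[
\xi v=\Big(v,\,-\langle\nabla_xV,v\rangle\frac{\nabla_yV}{|\nabla_yV|^2}\Big).
\]
With $w=P_{E^\perp}\nabla_xV$, on $\{|w|>\kappa|\nabla_xV|\}$ take
\[
\xi v=\Big(v-\langle\nabla_xV,v\rangle\frac{w}{|w|^2},\,0\Big).
\]
In the last case $|\xi_xv|\le|v|\,|\nabla_xV|/|w|$, so each choice satisfies \eqref{eq:field}. The three open sets cover $Z_0$ by \eqref{eq:transv}. The conditions \eqref{eq:field} are convex, so a partition of unity gives $\xi$.

Choose $z_0=(x_0,y_0)\in Z$. For $|v|<\kappa^2$, solve $\dot z=\xi(z)v$ with $z(0)=z_0$. The field is tangent to the smooth hypersurface $\{V=0\}$, so the solution stays in $Z$. Its $x$-component moves with speed less than $\kappa$. Hence it remains in the compact set $Z_0$ and exists up to time $1$. Let $g(v)$ be the $x$-component of $z(1)$. This is continuous in $v$, and the two asserted relations follow by integrating \eqref{eq:field}.
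\end{proof}

\section{Dimension of tracial semialgebraic sets}\label{sec:dim}

In this section we transfer Theorem \ref{thm:disc} to microstates and prove Theorem \ref{thm:B}. Throughout, $K\subseteq\Sigma_{n+m}$ is semialgebraic.

For a tuple $A$ of hermitian matrices, let $A^\flat$ be obtained by applying the function $t\mapsto\max\{-1,\min\{1,t\}\}$ to each entry. This is the nearest tuple of contractions to $A$, so $A\mapsto A^\flat$ is $1$-Lipschitz for $\|\cdot\|_2$.

\subsection{Discs of microstates}

\begin{proposition}\label{prop:disc}
There is $C\ge2$, depending only on the format of $K$, with the following property. For every open $O\supseteq K$ and $\gamma>0$ there are an open $O'\supseteq K$ and $N_0$ such that the next statement holds for all $N\ge N_0$.

Let $L\subseteq\Hb_N^n$ be a linear subspace, $0<\rho\le1$, $\kappa=\rho/4$ and $k\ge1$. Let $T\subseteq\Gamma_N(O')\cap L$ be $\rho$-separated with $|T|>C^{N^2}\rho^{-k}$. Then there are $A^0\in T$, a $k$-dimensional subspace $E\subseteq L$, and a continuous map $g:\{v\in E:\|v\|_2<\kappa^2\}\to L$ with
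\begin{align*}
P_E(g(v)-A^0)&=v, & g(v)^\flat&\in\Gamma_N(O),\\
\|g(v)^\flat-A^0\|_2&\le\|v\|_2/\kappa, & \|g(v)^\flat-g(v)\|_2&\le\gamma .
\end{align*}
\end{proposition}

\begin{proof}
We may assume $\gamma\le1$. Let $S,J,d$ be as in Definition \ref{def:semialg}. For $j\in J$ choose diagonal contractions $D_j\in\Hb_N$ whose spectral distributions converge to the prescribed ones as $N\to\infty$. For $A,B\in\Hb_N^{n+m}$, $B_s\in\Hb_N$ and complex $N\times N$ matrices $U_j$, put
\begin{multline*}
V_N=\sum_{j=1}^{n+m}\tr\big((A_j^2+B_j^2-1)^{2d}\big)+\sum_{s\in S}\|s(A)-B_s^2\|_2^2\\
+\sum_{j\in J}\big(\|A_j-U_jD_jU_j^*\|_2^2+\|U_j^*U_j-1\|_2^2\big).
\end{multline*}
This is a polynomial of degree at most $4d$ in at most $(4n+4m+|S|)N^2$ real variables, and its sublevel sets are compact.

Suppose $V_N\le\ve$. Since $A_j^2-1\preceq A_j^2+B_j^2-1$, monotonicity of eigenvalues gives
\[
\tr\big((A_j-A_j^\flat)^{2d}\big)\le\tr\big((A_j^2-1)_+^{2d}\big)\le\ve .
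\]
By H\"older's inequality, $\|s(A)-s(A^\flat)\|_2\to0$ as $\ve\to0$, uniformly in $N$. Since $B_s^2\succeq0$, the same holds for $\|s(A^\flat)_-\|_2$. Next write $U_j=W_j|U_j|$ with $W_j$ unitary. Then $\tr|U_j-W_j|^4\le\|U_j^*U_j-1\|_2^2\le\ve$, so also $\|A_j^\flat-W_jD_jW_j^*\|_2\to0$ uniformly in $N$.

Thus every limit point of $\law(A^\flat)$ as $\ve\to0$ and $N\to\infty$ lies in $K$. By compactness we can fix $\ve>0$ such that for all large $N$,
\begin{equation}\label{eq:sound}
V_N\le\ve\quad\Longrightarrow\quad\law(A^\flat)\in O\ \text{ and }\ \|A-A^\flat\|_2\le\gamma .
\end{equation}

Conversely, let $A$ be a tuple of contractions. Take $B_j=(1-A_j^2)^{1/2}$ and $B_s=s(A)_+^{1/2}$, and let $U_j$ be a unitary matching the ordered eigenvalues of $D_j$ with those of $A_j$. Then $V_N$ is the sum of the numbers $\|s(A)_-\|_2^2$ and of the squared Wasserstein distances between the spectral distributions of $A_j$ and $D_j$. So there is an open $O'\supseteq K$ such that $V_N\le\ve/2$ at this point whenever $\law(A)\in O'$ and $N$ is large.

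Now restrict $V_N$ to $x=(A_1,\dots,A_n)\in L$, and let $y$ collect all other variables. Choose a regular value $\ve'\in(\ve/2,\ve)$ of this restriction. By \eqref{eq:sound}, Theorem \ref{thm:disc} applies to $V_N-\ve'$ with $R=\sqrt n+1$, and $T$ lies in the projection of the sublevel set. The proposition follows with $C=C_0(4d,\sqrt n+1)^{4n+4m+|S|}$.
\end{proof}

From now on $C$ denotes this constant. It is essential that neither $C$ nor the radius $\kappa^2$ depends on $O$.

\subsection{Changing generators}

Let $p=(p_1,\dots,p_l)$ be a tuple of self-adjoint contractions in $\cA_n$. We say that $p$ \emph{generates over $K$} if $W^*(p(X))=W^*(X)$ whenever $\law(X,Y)\in K$. For compact $K'\subseteq K$, let $p_*K'\subseteq\Sigma_l$ be the set of laws of $p(X)$ with $\law(X,Y)\in K'$. Its entropy is computed without auxiliary variables.

We shall need a local statement. Given $\mu\in\Sigma_n$ and $t>0$, put
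\[
K_t=\{\lambda\in K:\dd(\lambda|_x,\mu)\le t\}.
\]

\begin{theorem}\label{thm:dim}
Let $p$ generate over $K$, let $0<t<t'$, and let $\alpha>\max\{0,\underline\delta(p_*K_{t'})\}$. Then
\[
e_\rho(K_t)\le\log C+\alpha\log(1/\rho)\qquad\text{for all }0<\rho\le1.
\]
\end{theorem}

\begin{proof}
Suppose this fails for some $\rho$. Put $\kappa=\rho/4$ and $s=\frac\kappa2\min\{\kappa,t'-t\}$.

\emph{Step 1: a map close to the identity with small image.} For every $\law(X,Y)\in K$ there is an $n$-tuple $q$ of self-adjoint noncommutative polynomials with $\|q(p(X))-X\|_2<s/2$. This inequality is an open condition on the law. Hence finitely many tuples $q^1,\dots,q^I$ suffice for all laws in some open $O_1\supseteq K$. For $A\in\Gamma_N(O_1)$ define
\[
\phi_i(A)=\big(s/2-\|q^i(p(A))-A\|_2\big)_+,\qquad
\Theta(A)=\frac{\sum_i\phi_i(A)\,q^i(p(A))}{\sum_i\phi_i(A)} .
\]
Then $\Theta$ is continuous and $\|\Theta(A)-A\|_2\le s/2$.

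There is $\ell$, independent of $N$, such that each $q^i$ is $\ell$-Lipschitz and bounded by $\ell$ on tuples of contractions, with respect to $\|\cdot\|_2$. Let $c_r$ be the size of an $r$-net, in the $\ell^1$-norm, of the set of probability vectors in $\R^I$. If $\Omega\subseteq\Gamma_N(O_1)$ and $p(\Omega)\subseteq\Gamma_N(O_2)$ for an open $O_2\subseteq\Sigma_l$, then
\begin{equation}\label{eq:small}
\Theta(\Omega)\text{ is covered by }c_r\sep_r\Gamma_N(O_2)\text{ balls of radius }2\ell r.
\end{equation}

By the choice of $\alpha$, there are $r<s/(8\ell)$ and an open $O_2\supseteq p_*K_{t'}$ with
\begin{equation}\label{eq:few}
\limsup_{N\to\infty}N^{-2}\log\sep_r\Gamma_N(O_2)<\alpha\log\frac{s}{8\ell r}.
\end{equation}

\emph{Step 2: a disc.} The open set
\[
O=\{\lambda\in O_1:\ \dd(\lambda|_x,\mu)>t'\ \text{ or }\ p_*\lambda\in O_2\}
\]
contains $K$. Let $O'$ be given by Proposition \ref{prop:disc} for $O$ and $\gamma=s/4$. The laws in $O'$ with $\dd(\lambda|_x,\mu)<(t+t')/2$ form a neighborhood of $K_t$. By our assumption, for infinitely many $N$ its microstates contain a $\rho$-separated set $T$ with $|T|>C^{N^2}\rho^{-k}$, where $k=\lceil\alpha N^2\rceil$.

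Apply Proposition \ref{prop:disc} with $L=\Hb_N^n$ to get $A^0,E,g$, and put
\[
\Omega=\{g(v)^\flat: v\in E,\ \|v\|_2\le s\}\subseteq\Gamma_N(O).
\]
Since $s/\kappa\le(t'-t)/2$, inequality \eqref{eq:lip} shows that all laws of tuples in $\Omega$ are within $t'$ of $\mu$. Hence $p(\Omega)\subseteq\Gamma_N(O_2)$.

\emph{Step 3: the contradiction.} The continuous map $v\mapsto P_E(\Theta(g(v)^\flat)-A^0)$ moves each point of the ball of radius $s$ in $E$ by at most $3s/4$. By Brouwer's fixed point theorem, its image contains the ball of radius $s/4$. Comparing volumes in $E$ and using \eqref{eq:small} yields
\[
c_r\sep_r\Gamma_N(O_2)\ge\Big(\frac{s}{8\ell r}\Big)^k
\]
for infinitely many $N$. This contradicts \eqref{eq:few}.
\end{proof}

Steps 1 and 3 adapt the familiar comparison of topological and metric dimension, as used for mean dimension in \cite{LW00}. The new input is the reverse comparison provided by the disc.

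Call a unital $C^*$-algebra \emph{finitely presented} if it is the universal $C^*$-algebra of finitely many self-adjoint contractions subject to finitely many inequalities $s\succeq0$, where the $s\in S$ are noncommutative polynomials. This allows polynomial equations and norm bounds. The tracial states of such an algebra form the set $\cL_S$.

\begin{corollary}\label{cor:dim}
Let $m=0$, and suppose that some law in the semialgebraic set $K$ is a limit of laws of matrices.
\begin{enumerate}[\rm (1)]
\item The limit $\delta(K)$ exists, and $e_\rho(K)\le\log C+\delta(K)\log(1/\rho)$ for $0<\rho\le1$.
\item If $p$ generates over $K$, then $\delta(K)\le\underline\delta(p_*K)$.
\item If $K=\cL_S$ and $\cL_{S'}$ come from two finite presentations of the same $C^*$-algebra, then $\delta(\cL_S)=\delta(\cL_{S'})$.
\end{enumerate}
\end{corollary}

\begin{proof}
All dimensions involved are nonnegative, and $K_t=K$ for $t\ge2$. So Theorem \ref{thm:dim} gives (1) when $p=(x_1,\dots,x_n)$, and (2) in general. For (3), lift the second tuple of generators to self-adjoint contractions $p$ in $\cA_n$. Then $p$ generates over $\cL_S$ and $p_*\cL_S=\cL_{S'}$. Now apply (2), and exchange the two presentations.
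\end{proof}

\section{Entropy of minimizers}\label{sec:bound}

The aim of this section is the following theorem. It is proved in Sections \ref{sec:gens} and \ref{sec:slice}, and applied to optimization in Section \ref{sec:opt}.

\begin{theorem}\label{thm:main}
Let $K\subseteq\Sigma_{n+m}$ be semialgebraic. Suppose that all marginals of laws in $K$ lie in a closed face $F\subseteq\Sigma_n$ with at most countably many extreme points. Then $h(\lambda)\le\log C$ for every $\lambda\in K$ with diffuse marginal.
\end{theorem}

Until the end of its proof we fix $K$, $F$ and $\lambda$, and write $\partial F=\{\mu_1,\mu_2,\dots\}$. Every law in $F$ is a countable convex combination of the $\mu_j$. The sets $K_t$ are centered at $\mu=\lambda|_x$.

\subsection{Generators of dimension close to one}\label{sec:gens}

We look for one self-adjoint element and one element of small rank that together generate over $K$.

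\begin{lemma}\label{l:small}
For every $\eta>0$ there are a positive $b\in\cA_n$ and $t'>0$ such that
\begin{enumerate}[\rm (a)]
\item $\mu_j(b)>0$ for all $j$;
\item the support projection of $b(X)$ has trace at most $\eta$ if $\dd(\law(X),\mu)\le t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The algebra $W^*(\mu)$ contains a self-adjoint element with atomless distribution. Approximating it by Kaplansky's density theorem, we find for each $j$ a self-adjoint $z_j\in\cA_n$ all of whose atoms under $\mu$ have mass less than $2^{-j}\eta$.

Choose a point in the support of the distribution of $z_j$ under $\mu_j$. Let $I_j$ be a closed interval centered at this point, so short that the distribution of $z_j$ under $\mu$ gives it mass less than $2^{-j}\eta$. Put $b_j=\phi_j(z_j)$, where $\phi_j\ge0$ is continuous and is positive exactly on the interior of $I_j$.

Then $\mu_j(b_j)>0$, so the open sets $\{\nu:\nu(b_j)>0\}$ cover $F$. Let $b$ be the sum of the $b_j$ in a finite subcover. This gives (a). The mass of $I_j$ in the distribution of $z_j$ is an upper semicontinuous function of the law, which gives (b).
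\end{proof}

The next proof combines Baire's theorem with the standard device of storing generators in corners; compare \cite{OZ76,DSSW08}.

\begin{lemma}\label{l:baire}
If $b$ satisfies Lemma \ref{l:small}(a), then there are $a=a^*$ and $c$ in $\cA_n$ such that the images of $a$ and $cb$ generate $W^*(\nu)$ for every $\nu\in F$.
\end{lemma}

\begin{proof}
Let $M_j=W^*(\mu_j)$. A convex combination of the $\mu_j$ with positive weights has the GNS algebra $M=\bigoplus_jM_j$. Each $W^*(\nu)$ with $\nu\in F$ is a direct summand of $M$, so it suffices to generate $M$. We use the same letters for elements of $\cA_n$ and for their images in $M$ or $M_j$.

For $\ve>0$, let $G_\ve$ be the set of pairs $(a,c)$ in $\cA_n$ with $a=a^*$ such that every $x_i$ is at $\|\cdot\|_2$-distance less than $\ve$ from $W^*(a,cb)\subseteq M$. Membership is witnessed by finitely many $*$-polynomials, so $G_\ve$ is open in norm. By Baire's theorem it is enough to prove that it is dense.

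Fix $(a,c)$ and $\gamma>0$. By Kaplansky's density theorem, it suffices to find $a'=a'^*$ and $c'$ in $M$, within $\gamma$ of $a$ and $c$ in norm, such that every $x_i$ is at distance less than $\ve$ from $W^*(a',c'b)$. Choose $a_0=a_0^*\in M$ with finite spectrum and $\|a_0-a\|<\gamma/2$. Choose $j_0$ such that the unit of $\bigoplus_{j>j_0}M_j$ has $\|\cdot\|_2$-norm less than $\ve/2$.

\emph{Claim.} For each $j\le j_0$, the factor $M_j$ contains
\begin{itemize}
\item projections $e_1,\dots,e_k$ with sum $1$, each below an eigenprojection of $a_0$,
\item a self-adjoint $y$ commuting with all $e_i$,
\item an element $c'$ with $\|c'-c\|<\gamma$,
\end{itemize}
such that $W^*(e_1,\dots,e_k,y,c'b)$ is at distance less than $\ve/2$ from every $x_i$ in $M_j$.

Assume the claim. Assemble the elements $c'$ into one element of $M$, keeping $c$ in the summands with $j>j_0$. Add to $a_0$ small real multiples of all the projections $e_i$, so that each of them becomes a full eigenprojection. Then add a nonzero multiple of the sum of the elements $y$, much smaller than the gaps between the eigenvalues. The result $a'$ has each $e_i$ as a spectral projection. Hence $W^*(a')$ contains all $e_i$ and all $y$, and the pair $(a',c')$ is as required.

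To prove the claim, suppose first that $M_j$ is a matrix algebra. Take the $e_i$ of rank one, numbered so that $be_1\neq0$. A generic $c'$ near $c$ has $e_ic'be_1\ne0$ for all $i$. These elements generate $M_j$, so we can take $y=0$.

Now let $M_j$ be a $\II_1$-factor. Choose an eigenprojection $e$ of $a_0$ in $M_j$ with $be\ne0$. Split the right support of $be$ into projections $e_1,\dots,e_4$ of equal trace. Complete them to a partition $e_1,\dots,e_k$ refining the eigenprojections of $a_0$, with $\tau(e_i)\le\tau(e_1)$ for all $i$.

The right support of $be_1$ is $e_1$, so its left support $q$ has trace $\tau(e_1)$. Extending polar decompositions, we can write $e_icq=h_iv_i$, where $0\preceq h_i\in e_iM_je_i$, $v_iv_i^*=e_i$ and $v_i^*v_i\le q$. Put $c'=c+\theta\sum_iv_i$ with $0<\theta<\gamma/k$. Then
\[
e_ic'be_1=(h_i+\theta e_i)\,v_i\,be_1
\]
has left support $e_i$. Its polar part $u_i$ lies in $W^*(e_1,\dots,e_k,c'b)$ and satisfies $u_iu_i^*=e_i$ and $u_i^*u_i\le e_1$. Comparing traces, $u_i^*u_i=e_1$ for $i\le4$.

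Every $z\in M_j$ equals $\sum_{i,i'}u_i(u_i^*zu_{i'})u_{i'}^*$. By Proposition \ref{prop:gen}, there are self-adjoint $y_1,\dots,y_4\in e_1M_je_1$ whose von Neumann algebra approximates the finitely many elements $u_i^*x_lu_{i'}$ as well as we wish. Put $y=\sum_{i\le4}u_iy_iu_i^*$. Since $y_i=u_i^*yu_i$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:local}
For every $\eta>0$ there is $t>0$ such that $\overline\delta(K_t)<1+\eta$.
\end{proposition}

\begin{proof}
Put $\eta'=\eta/13$. Take $b,t'$ from Lemma \ref{l:small} for $\eta'$, and $a,c$ from Lemma \ref{l:baire}. Rescale $a$ and $c$ so that $p=(a,\re cb,\im cb)$ consists of contractions. Then $p$ generates over $K$. For laws in $p_*K_{t'}$, the second and third entries have supports of trace at most $2\eta'$.

Fix $0<r<1$. Consider the laws for which the distributions of these two entries give mass less than $3\eta'$ to $\R\setminus(-r,r)$. They form a neighborhood of $p_*K_{t'}$. In a microstate for this neighborhood, each of the two entries is within $r$ in operator norm of a matrix $WQW^*$, where $W$ is an $N\times\lfloor3\eta'N\rfloor$ contraction and $Q$ is a diagonal matrix of signs.

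The unit ball of a real normed space of dimension $l$ has an $r$-net of size at most $(3/r)^l$. Hence these microstates are covered by
\[
(3/r)^{N^2}\big(2^N(3/r)^{6\eta'N^2}\big)^2
\]
balls of radius $5r$. So $\overline\delta(p_*K_{t'})\le1+12\eta'$, and Theorem \ref{thm:dim} gives the result with $t=t'/2$.
\end{proof}

\subsection{From dimension one to bounded entropy}\label{sec:slice}

To bound $h$ we must divide out unitary conjugation. Dividing by the covering number of one orbit would require a determinant estimate, which is not available. Instead we slice by a random subspace that meets every orbit, and use Proposition \ref{prop:disc} a second time.

For $A,G\in\Hb_N^n$ put
\[
\Psi_A(G)=i\sum_{j=1}^n[A_j,G_j]\in\Hb_N,\qquad L_G=\{A\in\Hb_N^n:\Psi_A(G)=0\}.
\]
The subspace $L_G$ meets every unitary orbit. Indeed, a point of the orbit nearest to $G$ lies in $L_G$, as one sees by differentiating along one-parameter unitary groups. This observation is \cite[Lemma 3.3]{HJK21b}.

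\begin{lemma}\label{l:sing}
For every $\eta>0$ there are $t>0$ and $0<\sigma\le1$ such that $\Psi_A$ has at least $(1-\eta)N^2$ singular values exceeding $\sigma$ whenever $A\in\Hb_N^n$ is a tuple of contractions with $\dd(\law(A),\mu)<2t$.
\end{lemma}

\begin{proof}
For a tuple $X$ generating $M$, let $\Delta_X=\sum_j(X_j\otimes1-1\otimes X_j^{\rm op})^2\in M\overline\otimes M^{\rm op}$. The moments of $\Delta_X$ are polynomials in those of $X$, so its distribution depends continuously on $\law(X)$. For matrices, $\Psi_A\Psi_A^*=\sum_j[A_j,[A_j,\cdot\,]]$ has the same distribution as $\Delta_A$.

Let $\law(X)=\mu$, and let $M\overline\otimes M^{\rm op}$ act on the Hilbert--Schmidt operators on $L^2(M)$. The kernel of $\Delta_X$ consists of those that commute with $M$. It is zero because $M$ is diffuse. So the distribution of $\Delta_X$ gives mass less than $\eta$ to some $[0,\sigma^2]$, and this persists for nearby laws.
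\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose $h(\lambda)>\log C$. Then there are $\rho,\beta\in(0,1)$ with
\begin{equation}\label{eq:big}
h_\rho(\lambda)>\log C+\beta\log(1/\rho).
\end{equation}
Put $\eta=\beta/4$, and choose $t,\sigma$ so that Proposition \ref{prop:local} and Lemma \ref{l:sing} both hold. Put
\[
\kappa=\rho/4,\qquad s=\tfrac\kappa2\min\{\kappa,t\},\qquad C_2=12\sqrt n/\sigma .
\]
Since $\beta>2\eta$, we can fix $r>0$ so small that $C_2r\le1$ and
\begin{equation}\label{eq:r}
e_r(K_t)<(1+\eta)\log(1/r),\qquad\Big(\frac s{2r}\Big)^\beta>eC_2\,r^{-2\eta}.
\end{equation}
Then there is an open $O_2\supseteq K_t$, with all marginals at distance less than $2t$ from $\mu$, such that for large $N$ the set $\Gamma_N(O_2)$ contains an $r$-net $\Omega_N$ with $|\Omega_N|\le r^{-(1+\eta)N^2}$.

\emph{Step 1: a slice that passes near few net points.} Let $G$ be $1/N$ times a standard Gaussian vector of $(\Hb_N^n,\|\cdot\|_2)$. Its entries are independent GUE matrices, so $\max_j\|G_j\|\le3$ with probability tending to $1$. If $P$ is an orthogonal projection of rank $l$ and $\theta>0$, then
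\[
\mathbb P(\|PG\|_2\le\theta)\le e^{N^2/2}\,\Eb\,e^{-N^2\|PG\|_2^2/(2\theta^2)}\le e^{N^2/2}\theta^l .
\]
By Lemma \ref{l:sing}, each $A\in\Omega_N$ therefore satisfies
\begin{equation}\label{eq:event}
\|\Psi_A(G)\|_2\le12\sqrt n\,r
\end{equation}
with probability at most $e^{N^2/2}(C_2r)^{(1-\eta)N^2}$. By Markov's inequality, for each large $N$ we can fix $G$ with $\max_j\|G_j\|\le3$ for which at most $(eC_2r^{-2\eta})^{N^2}$ points of $\Omega_N$ satisfy \eqref{eq:event}.

If $A$ is within $2r$ of $A'\in L_G$, then $\|\Psi_A(G)\|_2\le6\sum_j\|A_j-A_j'\|_2$, so \eqref{eq:event} holds. Thus
\begin{equation}\label{eq:count}
\text{at most }(eC_2r^{-2\eta})^{N^2}\text{ points of }\Omega_N\text{ are within }2r\text{ of }L_G .
\end{equation}

\emph{Step 2: a disc in the slice.} The open set $O=O_2\cup\{\lambda':\dd(\lambda'|_x,\mu)>t\}$ contains $K$. Let $O'$ be given by Proposition \ref{prop:disc} for $O$ and $\gamma=r$. The laws in $O'$ with $\dd(\lambda'|_x,\mu)<t/2$ form a neighborhood of $\lambda$.

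Put $k=\lceil\beta N^2\rceil$. By \eqref{eq:big}, for infinitely many $N$ this neighborhood has more than $C^{N^2}\rho^{-k}$ microstates whose orbits are $\rho$-separated. Conjugate each of them into $L_G$, and apply Proposition \ref{prop:disc} with $L=L_G$ to get $A^0,E,g$.

Let $v\in E$ with $\|v\|_2\le s$. By \eqref{eq:lip}, the law of $g(v)^\flat$ is within $t$ of $\mu$. Hence $g(v)^\flat\in\Gamma_N(O_2)$, and $g(v)$ is within $2r$ of a point of $\Omega_N$. As $g(v)\in L_G$, this point is among those counted in \eqref{eq:count}. Since $P_E(g(v)-A^0)=v$, the ball of radius $s$ in $E$ is covered by at most $(eC_2r^{-2\eta})^{N^2}$ balls of radius $2r$. Therefore
\[
(s/2r)^k\le(eC_2r^{-2\eta})^{N^2},
\]
which contradicts \eqref{eq:r}.
\end{proof}

\subsection{A tracial Tchakaloff theorem}\label{sec:opt}

A set $\cL_S$ need not be convex. We reduce to faces by freezing the traces that occur in $S$.

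\begin{theorem}\label{thm:tchak}
Let $S$ be a finite set of self-adjoint trace polynomials of degree at most $d$ in $n$ variables. There is $H\ge0$, depending only on $(n,|S|,d)$, such that the following holds for every $\mu\in\cL_S$.
\begin{enumerate}[\rm (i)]
\item There is $\nu\in\cL_S$ with the same moments as $\mu$ up to degree $d$ such that $\hd(W^*(\nu))\le H$. More precisely, $W^*(\nu)$ is a finite direct sum of matrix algebras, algebras with diffuse center, and $\II_1$-factors with $h\le H$.
\item If $\hd(W^*(\mu))>H$, then $\cL_S$ spans an infinite-dimensional space. Moreover, continuum many distinct factorial laws occur as direct summands of laws in $\cL_S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mm(\nu)=(\nu(w))_{|w|\le d}$. Replacing each $\tr(w)$ in $S$ by $\mu(w)$ gives a set $S_\mu$ of noncommutative polynomials. The set $F_0=\cL_{S_\mu}$ contains $\mu$. It is a closed face of $\Sigma_n$, since it consists of the tracial states vanishing on the negative parts of the elements of $S_\mu$. Note that
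\begin{equation}\label{eq:freeze}
\nu\in F_0\ \text{ and }\ \mm(\nu)=\mm(\mu)\quad\Longrightarrow\quad\nu\in\cL_S .
\end{equation}

The set $Q=\mm(F_0)$ is compact, convex and finite-dimensional. For a face $Q'$ of $Q$, put $F(Q')=F_0\cap\mm^{-1}(Q')$. This is a closed face of $\Sigma_n$. Since $Q'$ is the intersection of $Q$ with an affine subspace, $F(Q')$ is defined by $S_\mu$ and one more inequality, which says that the squared distance from $\mm(\nu)$ to this subspace is at most $0$. So $F(Q')$ is semialgebraic of format $(n,|S|+1,2d)$. Let $H=\log C$ for this format. By Theorem \ref{thm:main} with $m=0$,
\begin{equation}\label{eq:dich}
\partial F(Q')\text{ is uncountable, or }h(\nu)\le H\text{ for all diffuse }\nu\in F(Q').
\end{equation}

(i) By Carath\'eodory's theorem, $\mm(\mu)=\sum_it_iz_i$ is a finite convex combination of distinct extreme points $z_i$ of $Q$. If $\partial F(\{z_i\})$ is uncountable, let $\nu_i$ be the barycenter of an atomless probability measure on it. Then $W^*(\nu_i)$ has diffuse center. Otherwise let $\nu_i$ be any extreme point of $F(\{z_i\})$. By \eqref{eq:dich}, $W^*(\nu_i)$ is then a matrix algebra or a $\II_1$-factor with $h\le H$.

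The law $\nu=\sum_it_i\nu_i$ lies in $\cL_S$ by \eqref{eq:freeze}. The measures $\hat\nu_i$ are carried by disjoint sets, so $W^*(\nu)=\bigoplus_iW^*(\nu_i)$. Proposition \ref{prop:h} gives $\hd(W^*(\nu))\le H$.

(ii) Let $Q'$ be the face of $Q$ with $\mm(\mu)$ in its relative interior, and let $F=F(Q')$. Being a face that contains $\mu$, the set $F$ contains the law of the diffuse summand of $\mu$. So $\partial F$ is uncountable by \eqref{eq:dich}.

By the choice of $Q'$, there is $\theta\in(0,1)$ such that every $\nu\in F$ admits $\nu'\in F$ with $\mm(\theta\nu+(1-\theta)\nu')=\mm(\mu)$. This combination lies in $\cL_S$ by \eqref{eq:freeze}. Letting $\nu$ range over $\partial F$ proves the second assertion.

For the first, take $\nu\in F$ with $\hat\nu$ atomless. The real functions $\phi\in L^\infty(\hat\nu)$ with $\int\phi\,\mm\,d\hat\nu=0$ form an infinite-dimensional space. For $\phi$ in its unit ball, let $\nu_\phi$ be the barycenter of the probability measure $(1+\phi)\hat\nu$. Then $\phi\mapsto\theta\nu_\phi+(1-\theta)\nu'$ is an injective affine map into $\cL_S$.
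\end{proof}

\begin{corollary}\label{cor:opt}
Suppose that \eqref{eq:P} is feasible. There is $H$, depending only on $n$, $|S|$ and the degrees, such that $\hd(W^*(X))\le H$ for some minimizer $X$. If the laws of the minimizers span a finite-dimensional space, this holds for every minimizer.
\end{corollary}

\begin{proof}
The minimum $f_{\min}$ is attained because $\cL_S$ is compact. Apply Theorem \ref{thm:tchak} to $S\cup\{f_{\min}-f\}$.
\end{proof}

\begin{remark}
The problems in \cite{KMV22} are posed over real von Neumann algebras. They correspond to the case in which all coefficients are real and traces enter only through their real parts. Put $\bar\nu(w)=\overline{\nu(w)}$ for words $w$, so that $W^*(\bar\nu)=W^*(\nu)^{\rm op}$. If $\nu$ is a minimizing law, then so is $\frac12(\nu+\bar\nu)$, and the latter comes from a real tuple. Transposing microstates shows that opposite algebras have the same entropy. Hence Corollary \ref{cor:opt} holds in the real setting for the complexified algebras. In the last paragraph of the proof of Theorem \ref{thm:tchak} one takes $\nu$, $\nu'$ and $\phi$ invariant under conjugation.
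\end{remark}

\section{Examples and applications}\label{sec:appl}

We first give an example showing that unique minimizers can be far from finite-dimensional. We then apply the results of Section \ref{sec:bound} to finite presentations and to certificates of free independence.

\subsection{A nonamenable unique minimizer}\label{sec:ex}

Let $R_1,R_2$ freely generate a dense subgroup of $SO(3)$. Consider unitaries $U_1,U_2$, represented by their real and imaginary parts, and self-adjoint $Y_1,Y_2,Y_3$ subject to
\begin{equation}\label{eq:sphere}
[Y_i,Y_j]=0,\qquad\sum_iY_i^2=1,\qquad U_kY_iU_k^*=\sum_j(R_k)_{ij}Y_j .
\end{equation}
The joint distribution of $Y$ is invariant under $R_1$ and $R_2$, so it is the uniform measure on the sphere $S^2$. A nontrivial reduced word $w$ in $U_1,U_2$ implements a rotation with two fixed points. Up to a null set, $S^2$ is thus a countable disjoint union of Borel sets $B$, each disjoint from its rotated image. For such $B$ we have $1_B(Y)w1_B(Y)=0$. Summing over $B$ gives $\tau(\phi(Y)w)=0$ for all bounded $\phi$.

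So \eqref{eq:sphere} has exactly one solution in law. It is the unique minimizer of the sum of the squared $\|\cdot\|_2$-norms of the relations, including those for unitarity, and it generates the nonamenable factor $L^\infty(S^2)\rtimes\F_2$. Hence ``strongly $1$-bounded'' cannot be replaced by ``hyperfinite'' in Theorem \ref{thm:A}. Note also that $U_1,U_2$ are free Haar unitaries. Thus $L(\F_2)$ is a subfactor of a factor generated by a unique minimizer.

\subsection{Finite presentations}

In contrast, no choice of generators makes $L(\F_2)$ itself such a factor.

\begin{corollary}\label{cor:free}
Let $X$ be any tuple of self-adjoint contractions generating a diffuse algebra $M$ with $h(M)=\infty$, for instance $M=L(\F_k)$ with $k\ge2$. Then every finite system of trace polynomial inequalities satisfied by $X$ has an infinite-dimensional family of solutions in law. In particular, $\law(X)$ is not determined by finitely many moments.
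\end{corollary}

\begin{proof}
This is Theorem \ref{thm:tchak}(ii).
\end{proof}

\begin{corollary}\label{cor:fp}
\begin{enumerate}[\rm (1)]
\item If a finitely presented $C^*$-algebra has at most countably many extreme tracial states, then each of its tracial states generates a strongly $1$-bounded von Neumann algebra.
\item For $k\ge2$, the reduced group $C^*$-algebra $C_r^*(\F_k)$ is not finitely presented.
\item If a finitely presented group $G$ has at most countably many extreme characters, then $L(G)$ is strongly $1$-bounded.
\end{enumerate}
\end{corollary}

\begin{proof}
The tracial states in (1) form a semialgebraic closed face. This face contains the laws of the diffuse summands of its elements, so Theorem \ref{thm:main} applies. The algebra $C_r^*(\F_k)$ has a unique tracial state \cite{Pow75}, which generates $L(\F_k)$. Thus (2) follows from (1) and Proposition \ref{prop:h}(4). For (3), apply (1) to the full group $C^*$-algebra of $G$.
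\end{proof}

Corollary \ref{cor:free} also limits what quantum correlations can certify. A synchronous commuting-operator correlation is a finite array $\tau(E^x_aE^y_b)$, where the $(E^x_a)_a$ are projective measurements in a tracial von Neumann algebra. If the correlation determines the joint law of the measurements, then they generate a strongly $1$-bounded algebra. The same holds if their law is determined by maximal violation of a polynomial Bell inequality in the tracial form of \cite[Section 6.2]{KMV22}. In this sense, no strategy generating a free group factor can be self-tested.

\subsection{Certificates of freeness}

Even complete knowledge of finitely many spectra does not determine a free family.

\begin{corollary}\label{cor:spectra}
Let $X$ be a tuple of self-adjoint contractions generating a $\II_1$-factor with $h=\infty$, and let $f_1,\dots,f_m$ be self-adjoint noncommutative polynomials. Then there is $X'$ with $\law(X')\ne\law(X)$ such that $f_i(X')$ and $f_i(X)$ have the same spectral distribution for every $i$.
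\end{corollary}

\begin{proof}
Rescale the $f_i$ to be contractions in $\cA_n$. Define $K\subseteq\Sigma_{n+m}$ by the equations $y_i=f_i(x)$ and by prescribing for $y_i$ the distribution of $f_i(X)$. Let $\lambda=\law(X,f(X))$. Every sufficiently good microstate $A$ of $X$ extends to the microstate $(A,f(A))$ of $\lambda$, so $h(\lambda)=\infty$. If $\law(X)$ were the only marginal of $K$, this would contradict Theorem \ref{thm:main} with $F=\{\law(X)\}$.
\end{proof}

By Section \ref{sec:ex}, freeness can be forced with auxiliary variables, which then serve as a certificate. Although independent random unitaries are asymptotically free, they almost never admit such a certificate, even approximately.

\begin{corollary}\label{cor:random}
Let $K\subseteq\Sigma_{4+m}$ be a nonempty semialgebraic set whose only marginal is the law of the real and imaginary parts of two free Haar unitaries. For every $\beta>0$ there is an open $O\supseteq K$ such that, for large $N$, the real and imaginary parts of two independent Haar-distributed $N\times N$ unitaries lie in $\Gamma_N(O)$ with probability at most $e^{-\beta N^2}$.
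\end{corollary}

\begin{proof}
Here $K_t=K$ for all $t$, so $\overline\delta(K)\le1$ by Proposition \ref{prop:local}. Thus for every small $r$ there is $O$ such that $\Gamma_N(O)$ is covered by $r^{-3N^2/2}$ balls of radius $r$ for large $N$. By Szarek's estimate \cite{Sza98}, $U(N)$ contains $(c/r)^{N^2}$ points that are $r$-separated in $\|\cdot\|_2$, where $c>0$ is universal. By invariance of the Haar measure, each of our balls has probability at most $(c'r)^{2N^2}$ for a universal $c'$. The total probability is at most $(c'^2\sqrt r)^{N^2}$, and it remains to take $r$ small.
\end{proof}

\section{Conclusion and perspectives}

Bounded trace polynomial optimization with finitely many constraints can be restricted, without changing the optimum, to von Neumann algebras whose $1$-bounded entropy is controlled by the format of the problem. Minimizers of infinite entropy occur only in infinite-dimensional families. Both facts come from comparing the metric and topological size of microstate spaces with constants that do not depend on the matrix size.

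Several questions remain open. First, the minimizer in Theorem \ref{thm:A}(i) may have a summand with diffuse center. We do not know whether one can always take a finite direct sum of strongly $1$-bounded factors. Second, we prove no converse. It is natural to ask whether every strongly $1$-bounded Connes-embeddable factor with separable predual is generated by a unique minimizer. For factors without microstates our results give no information. Third, countability enters only through the choice of generators in Section \ref{sec:gens}. Generation over larger families of traces is subtler, see \cite{Hay26}. It would be interesting to know which geometric properties of the trace simplex of a finitely presented algebra force $\delta\le1$.

\appendix

\section{Proof of Proposition \ref{prop:gen}}\label{app}

No originality is claimed for this appendix. The statement is a weak form of the theorem of \cite{OAI26}, and the strategy of perturbing one unitary relative to an irreducible subfactor should be credited to that work. We include a proof so that our results rest only on published sources.

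\begin{proof}
By \cite{Pop81}, $M$ contains a hyperfinite $\II_1$-subfactor $P$ with $P'\cap M=\C$. The factor $P$ is generated by two self-adjoint elements, so $W^*(P,u)$ is generated by four for every unitary $u$. Write $\Eb_B$ for the trace-preserving conditional expectation onto a subalgebra $B$.

\emph{Claim.} Let $u\in M$ be unitary, $0\ne\zeta\in M$ and $\gamma>0$. There are unitaries $u'\in M$ and $W\in W^*(P,u')$ with $\|u'-u\|_2<\gamma$ and $\re\tau(\zeta^*W)\ge\frac16\tau(|\zeta|)$.

Assume the claim, and let the $Z_i$ be contractions. Put
\[
\Phi(u)=\sum_{i=1}^l\|Z_i-\Eb_{W^*(P,u)}Z_i\|_2^2 ,
\]
and suppose that $\beta=\inf_u\Phi(u)>0$. For any $u$, one of the differences $\zeta=Z_i-\Eb_{W^*(P,u)}Z_i$ has $\|\zeta\|_2^2\ge\beta/l$. Since $\|\zeta\|\le2$, we get $\tau(|\zeta|)\ge\beta/(2l)$. With $\theta=\beta/(12l)$, the claim gives $\|\zeta-\theta W\|_2^2\le\|\zeta\|_2^2-\theta^2$. As $\gamma\to0$, the distance from any fixed element of $W^*(P,u)$ to $W^*(P,u')$ tends to $0$. So $\Phi(u')\le\Phi(u)-\theta^2/2$ for small $\gamma$. This is impossible when $\Phi(u)$ is close to $\beta$. Hence $\beta=0$, which is the proposition.

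To prove the claim, write $\zeta=z|\zeta|$ with $z$ unitary, and pass to an ultrapower $M^\omega$. By \cite[Theorem 0.1]{Pop14}, for every separable von Neumann subalgebra of $M^\omega$ there is a Haar unitary in $P^\omega$ that is free from it. So for any $k$ there are Haar unitaries $w_1,\dots,w_{k+1}\in P^\omega$ such that $M,w_1,\dots,w_{k+1}$ are free. Put $p_1=w_1$ and $p_{j+1}=p_juw_{j+1}$. These are again Haar unitaries, and $M,p_1,\dots,p_{k+1}$ are free.

Let $B=W^*(M,p_{k+1})$. The unitary $zp_{k+1}^*$ is Haar, so it equals $e^{ix}$ for some $x=x^*\in B$ uniformly distributed on $[-\pi,\pi]$. Define
\[
y=\frac1k\sum_{j=1}^kp_j^*xp_j,\qquad u'=e^{iy}u,\qquad W=w_1u'w_2u'\cdots w_ku'w_{k+1}.
\]
The conjugates of $B$ by distinct elements of the free group generated by $p_1,\dots,p_k$ are free. In particular, $\|u'-u\|_2\le\|y\|_2\le\pi/\sqrt k$. Telescoping gives
\[
W=e^{i(x/k+b_1)}\cdots e^{i(x/k+b_k)}\,p_{k+1},\qquad
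b_j=\frac1k\sum_{j'\le k,\ j'\ne j}(p_jp_{j'}^*)\,x\,(p_jp_{j'}^*)^* .
\]

The group elements $p_jp_{j'}^*$ with $j\ne j'$ are distinct and nontrivial. Hence $B,b_1,\dots,b_k$ are free. Moreover $\tau(b_j)=0$ and $\tau(b_j^2)=\frac{k-1}{k^2}\cdot\frac{\pi^2}3$, and $\|b_j\|=O(k^{-1/2})$ by the norm bound for sums of free centered variables \cite{Voi86}. Expanding the exponential, we get in operator norm
\[
\Eb_B\,e^{i(x/k+b_j)}=1+\frac{ix-\pi^2/6}{k}+O(k^{-3/2}).
\]
The algebras $W^*(B,b_j)$ are free with amalgamation over $B$. So $\Eb_B$ of a product with one factor from each of them is the product of the expectations. Therefore
\[
\Eb_BW=e^{-\pi^2/6}e^{ix}p_{k+1}+O(k^{-1/2})=e^{-\pi^2/6}z+O(k^{-1/2}).
\]

Since $e^{-\pi^2/6}>1/6$, both inequalities of the claim hold strictly in $M^\omega$ when $k$ is large. Represent the $w_j$ by sequences of unitaries in $P$, and $u'$ by a sequence of unitaries in $M$. A suitable term of these sequences proves the claim.
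\end{proof}

\end{document}
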